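\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ybs}{{\boldsymbol y}}
\newcommand{\wu}{\widetilde{u}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1
  \vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
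\numberwithin{equation}{section}

\title{A short proof of weighted block recovery for parametric PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this note we give a short proof of Bouchot's theorem that weighted
$\ell^1$ minimization recovers the full solution of an affine parametric
operator equation from few random snapshots.

The restricted isometry and null space properties are replaced by a single
lower bound on the empirical norm. We prove this bound in under a page,
without chaining, by comparing distribution functions one level at a time.

The summability of the Chebyshev coefficients is proved as well. Beyond
textbook analysis, the only result we quote is Hoeffding's inequality.
\end{abstract}

\maketitle

\section{Introduction}

Let $u(\ybs)$ be the solution, in a Hilbert space $\Xcal$, of an equation
$A(\ybs)u(\ybs)=f$ depending on countably many parameters. One wishes to
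approximate $u$ uniformly in $\ybs$ from inexact snapshots at $m$ random
points. Bouchot \cite[Theorem 5.1]{Bouchot} showed that weighted $\ell^1$
minimization over $N$ Chebyshev polynomials attains the weighted $s$-term
approximation rate once $m\gtrsim s\log^3(s)\log(N)$.

His proof starts from the weighted restricted isometry property (RIP) of
Rauhut and Ward \cite{RW}, which rests on symmetrization and chaining in the
manner of \cite{RV}. The RIP is lifted to blocks and converted into a robust
null space property, and this in turn into error bounds. The compressibility
of $u$ is imported from Rauhut and Schwab \cite{RS}. Later treatments of
Hilbert-valued recovery \cite{DTW,ABDM} also pass through the RIP and the
null space property.

The probabilistic input has been revisited several times. Following Bourgain
\cite{Bourgain}, Haviv and Regev \cite{HR} found an elementary chaining
argument for subsampled unitary matrices. Brugiapaglia, Dirksen, Jung and
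Rauhut \cite{BDJR} treated general weighted systems with
$m\gtrsim s\log^2(s)\log(N)$, and recent recovery guarantees such as
\cite{ABG} still rely on their estimate. Burstein, Iosevich and Krause
\cite{BIK1} save a further logarithm for Fourier and Hadamard matrices by
encoding the steps of an entropic descent; see also \cite{BIK2}. All these
arguments approximate the square of a function from both sides.

Recovery needs much less: a lower bound on the empirical norm, up to any
fixed factor. Our point is that for such a bound \emph{the scales do not
interact}. For each dyadic $t$ separately, we bound the measure of
$\{|z|>3t\}$ in terms of the fraction of samples in $\{|z|>t\}$. We then
multiply by $t^2$ and add. The level sets overlap, but this costs only a
geometric series. The resulting inequality passes to Hilbert spaces by
averaging over signs, and it gives the error bounds in a few lines.

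The closest earlier argument is \cite[Section 3]{HR}, from which we take the
use of Maurey's random averages \cite{Pisier} with a length adapted to the
scale. There, a good approximant is selected at each scale, and tuples of
approximants define disjoint bands and a second family of nets. None of these
steps occurs here. Averaging over the approximant, instead of selecting one,
is the device behind the margin bound of Schapire, Freund, Bartlett and Lee
\cite{SFBL}. The remaining ingredients are known and are credited where they
appear. We claim only the simpler proof; in particular, the sample size
$s\log^2(s)\log(N)$ that it yields is that of \cite{HR,BDJR}.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:recovery}
derives recovery from the lower bound, and Section~\ref{sec:sampling} proves
the lower bound for random points. Section~\ref{sec:pde} treats the operator
equation. Its main result, Theorem~\ref{thm:main}, reads informally as
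follows.

\begin{theorem}
Let $A(\ybs)$ be an affine family which is uniformly elliptic and
$p$-summable in a weighted sense, $0<p<1$. Take
$m\gtrsim s\log^2(s)\log(N)$ random snapshots of accuracy $\varepsilon$,
where $\varepsilon$ dominates the truncation error. With high probability,
weighted $\ell^1$ minimization returns a polynomial $\wu$ with
\[
\sup_{\ybs}\|u(\ybs)-\wu(\ybs)\|_\Xcal
\le Cs^{1-1/p}\|u\|_{\Xcal,p}^{(\omega)}+C'\sqrt{s}\,\varepsilon .
\]
\end{theorem}

\section{Weighted sparsity of Hilbert-valued expansions}
\label{sec:model}

Let $(T_\nu)_{\nu\in\Fcal}$ be a countable real orthonormal system on a
probability space $(\Ucal,\eta)$, with weights
$\omega_\nu\ge\sup_\Ucal|T_\nu|$. In particular $\omega_\nu\ge1$. Let
$\Xcal$ be a real Hilbert space; a complex one is regarded as real. For
$z=\sum_\nu z_\nu T_\nu$ with $z_\nu\in\Xcal$ and for $S\subset\Fcal$, put
\[
\wn{z}_p:=\|z\|_{\Xcal,p}^{(\omega)}
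:=\Big(\sum_{\nu}\omega_\nu^{2-p}\|z_\nu\|_\Xcal^p\Big)^{1/p},\qquad
z_S:=\sum_{\nu\in S}z_\nu T_\nu,\qquad
\omega(S):=\sum_{\nu\in S}\omega_\nu^2 .
\]
We have $\wn{z}_1\le\wn{z}_p$ for $p\le1$. If $\wn{z}_1<\infty$, the series
converges uniformly. The triangle inequality, orthonormality and
Cauchy--Schwarz then give
\begin{equation}\label{eq:norms}
\sup_{\ybs\in\Ucal}\|z(\ybs)\|_\Xcal\le\wn{z}_1,\qquad
\|z\|_{L^2}=\wn{z}_2,\qquad
\wn{z_S}_1\le\sqrt{\omega(S)}\,\|z\|_{L^2},
\end{equation}
where $L^2$ is the Bochner space for the measure $\eta$.

Throughout, $s\ge2$ and
\[
\Lambda:=\{\nu\in\Fcal:\omega_\nu^2\le s/2\},\qquad
P_\Lambda:=\operatorname{span}\{T_\nu:\nu\in\Lambda\},
\]
and $N:=|\Lambda|$ is assumed finite. Given points
$\ybs^{(1)},\dots,\ybs^{(m)}$, we write $\eta_m$ for their empirical
probability measure and
$\|z\|_m^2:=\frac1m\sum_i\|z(\ybs^{(i)})\|_\Xcal^2$.

We need a weighted Stechkin bound, compare \cite{RW}. Its short proof is in
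Appendix~\ref{app:stechkin}.

\begin{lemma}\label{lem:stechkin}
Let $0<p<1$ and $\wn{z}_p<\infty$. There is a set $S\subset\Lambda$ with
$\omega(S)\le s/2$ and $\wn{z-z_S}_1\le(s/2)^{1-1/p}\wn{z}_p$.
\end{lemma}

\section{Recovery from a lower bound}
\label{sec:recovery}

This section is deterministic. The following condition has the form of the
restricted eigenvalue bound in \cite{RWY}, and we use it through the cone
argument of \cite{CRT}.

\begin{definition}
The points $\ybs^{(1)},\dots,\ybs^{(m)}$ satisfy the \emph{lower sampling
bound} if
\begin{equation}\label{eq:lower}
\|z\|_{L^2}\le10\|z\|_m+\frac{\wn{z}_1}{\sqrt{8s}}
\qquad\text{for all }z\in\Xcal\otimes P_\Lambda .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:recovery}
Assume \eqref{eq:lower}. Let $w,h\in\Xcal\otimes P_\Lambda$ satisfy
$\wn{w+h}_1\le\wn{w}_1$ and $\|h\|_m\le4\varepsilon$. If $\omega(S)\le s/2$
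and $\wn{w-w_S}_1\le\sigma$, then
\[
\|h\|_{L^2}\le\sqrt{2/s}\,\sigma+80\varepsilon,\qquad
\wn{h}_1\le4\sigma+80\sqrt{2s}\,\varepsilon .
\]
\end{proposition}

\begin{proof}
The triangle inequality on $S$ and on its complement gives
\[
\wn{w_S}_1+\sigma\ge\wn{w+h}_1
\ge\wn{w_S}_1-\wn{h_S}_1+\wn{h_{S^c}}_1-\sigma .
\]
Hence $\wn{h}_1\le2\wn{h_S}_1+2\sigma\le\sqrt{2s}\,\|h\|_{L^2}+2\sigma$, by
\eqref{eq:norms}. Inserting this in \eqref{eq:lower} yields
$\|h\|_{L^2}\le40\varepsilon+\frac12\|h\|_{L^2}+\sigma/\sqrt{2s}$. The first
bound follows, and with it the second.
\end{proof}

\section{The lower bound for random samples}
\label{sec:sampling}

From now on the points $\ybs^{(i)}$ are independent with law $\eta$.

\subsection{Two scalar inequalities}

Hoeffding's inequality \cite{Hoeffding} states that the average $Z$ of $k$
independent random variables with values in $[-1,1]$ satisfies
$\Pbb(|Z-\Ebb Z|>t)\le2e^{-kt^2/2}$ for $t>0$. We also use a crude Chernoff
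bound.

\begin{lemma}\label{lem:chernoff}
Let $\xi:\Ucal\to[0,1]$ be measurable and $x>0$. Each of the inequalities
\[
\int\xi\,\mathrm{d}\eta\le2\int\xi\,\mathrm{d}\eta_m+\frac{2x}{m},
\qquad
\int\xi\,\mathrm{d}\eta_m\le2\int\xi\,\mathrm{d}\eta+\frac{x}{m}
\]
fails with probability at most $e^{-x}$.
\end{lemma}

\begin{proof}
Let $Z=\sum_i\xi(\ybs^{(i)})$. For $a\in[0,1]$ we have $e^{-a}\le1-a/2$ and
$e^a\le1+2a$. By independence, $\Ebb e^{-Z}\le e^{-\Ebb Z/2}$ and
$\Ebb e^{Z}\le e^{2\Ebb Z}$. Apply Markov's inequality.
\end{proof}

\subsection{Comparison of level sets}

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0$ such that, if $N\ge2$ and
$m\ge c_0s\log^2(s)\log(N)$, then \eqref{eq:lower} holds with probability at
least $1-e^{-m/(576s)}$.
\end{theorem}

\begin{proof}
Let $J\in\Nbb$ and $x>0$ be parameters, fixed in Step 3. For
$1\le j\le J$ put
\[
t_j:=2^{-j},\qquad k_j:=3J4^j,\qquad x_j:=x+k_j\log(4N).
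\]

\emph{Step 1: a union bound.}
Let $\Gcal_j$ be the set of averages of $k_j$ functions taken, with
repetition allowed, from $\{\pm T_\nu/\omega_\nu:\nu\in\Lambda\}$. By
Lemma~\ref{lem:chernoff},
\begin{equation}\label{eq:event}
\eta(|g|>2t_j)\le2\eta_m(|g|>2t_j)+\frac{2x_j}{m}
\qquad\text{for all }j\le J\text{ and }g\in\Gcal_j,
\end{equation}
except with probability at most
$\sum_j(2N)^{k_j}e^{-x_j}=e^{-x}\sum_j2^{-k_j}\le e^{-x}$. Fix sample points
for which \eqref{eq:event} holds.

\emph{Step 2: one level.}
Let $z\in P_\Lambda$ be real-valued with $\wn{z}_1=1$. The random function
equal to $\operatorname{sign}(z_\nu)T_\nu/\omega_\nu$ with probability
$\omega_\nu|z_\nu|$ is bounded by $1$ and has mean $z$. Let $g\in\Gcal_j$ be
the average of $k_j$ independent copies of it. At each $\ybs$, Hoeffding's
inequality gives
$\Pbb_g(|g(\ybs)-z(\ybs)|>t_j)\le2e^{-3J/2}\le2\cdot4^{-J}=:q$. Therefore
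\[
\one_{\{|z(\ybs)|>3t_j\}}-q\le\Pbb_g(|g(\ybs)|>2t_j)
\le\one_{\{|z(\ybs)|>t_j\}}+q .
\]
Taking the expectation of \eqref{eq:event} over $g$, we obtain
\begin{equation}\label{eq:level}
\eta(|z|>3t_j)\le2\eta_m(|z|>t_j)+3q+\frac{2x_j}{m}.
\end{equation}

\emph{Step 3: adding the levels.}
For $0\le a\le1$,
\[
a^2\le9t_J^2+36\sum_{j=1}^Jt_j^2\one_{\{a>3t_j\}}
\qquad\text{and}\qquad
\sum_{j=1}^Jt_j^2\one_{\{a>t_j\}}\le\frac43a^2 .
\]
Indeed, if $a>3t_J$, the first $j$ with $a>3t_j$ has $a\le6t_j$; the second
sum is geometric. Take $a=|z(\ybs)|$, integrate the first inequality against
$\eta$ and the second against $\eta_m$, and join them by \eqref{eq:level}.
Since $\sum_jt_j^2\le1/3$ and $t_j^2k_j=3J$, this gives
\begin{equation}\label{eq:squared}
\|z\|_{L^2}^2\le96\|z\|_m^2+\delta\wn{z}_1^2,\qquad
\delta:=\frac{81}{4^{J}}+\frac{24x}{m}+\frac{216J^2\log(4N)}{m}.
\end{equation}
By homogeneity, \eqref{eq:squared} holds for all $z\in P_\Lambda$. Choose
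$J=\lceil\log_4(1944s)\rceil$ and $x=m/(576s)$. The first two terms of
$\delta$ are then at most $1/(24s)$ each. As $s,N\ge2$, so is the third if
$c_0$ is large enough. Thus $\delta\le1/(8s)$.

\emph{Step 4: Hilbert-valued functions.}
We average in the manner of Marcinkiewicz and Zygmund \cite{MZ}. Given
$z\in\Xcal\otimes P_\Lambda$, take an orthonormal basis $(e_l)$ of the span
of its coefficients, and let $\zeta=\sum_l\pm e_l$ with independent uniform
signs. Then $\Ebb\langle w,\zeta\rangle^2=\|w\|_\Xcal^2$ for $w$ in this
span, and Minkowski's inequality gives
\[
\Ebb\Big(\sum_\nu\omega_\nu|\langle z_\nu,\zeta\rangle|\Big)^2
\le\wn{z}_1^2 .
\]
Applying \eqref{eq:squared} to $\langle z(\cdot),\zeta\rangle$ and averaging
over $\zeta$ therefore proves \eqref{eq:squared} for $z$. Taking square
roots gives \eqref{eq:lower}.
\end{proof}

\section{Application: Recovering solutions of parametric PDEs}
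\label{sec:pde}

Now let $\Ucal=[-1,1]^\Nbb$, let $\eta$ be the product of the measures
$\mathrm{d}t/(\pi\sqrt{1-t^2})$, and let $\Fcal$ be the set of finitely
supported multi-indices. Given $v_j\ge1$, we use the Chebyshev system and the
weights
\[
T_\nu(\ybs):=\prod_{j:\nu_j\ne0}\sqrt2\cos(\nu_j\arccos y_j),\qquad
\omega_\nu:=2^{\|\nu\|_0/2}v^\nu .
\]
Here $\|\nu\|_0$ counts the nonzero entries of $\nu$, and
$v^\nu=\prod_jv_j^{\nu_j}$.

\subsection{The operator equation and the main result}

Let $A(\ybs)=A_0+\sum_{j\ge1}y_jA_j$ with bounded operators
$A_j:\Xcal\to\Ycal'$, where $\Ycal$ is a reflexive Banach space, and let
$f\in\Ycal'$. Assume that $A_0$ satisfies the inf-sup conditions, that is,
$A_0$ is boundedly invertible. With
$b_{0,j}:=\|A_0^{-1}A_j\|_{\Lcal(\Xcal)}$, assume for some $p\in(0,1)$ that
\begin{equation}\label{eq:hyp}
\sum_{j\ge1}v_j^{(2-p)/p}b_{0,j}<1
\qquad\text{and}\qquad
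\sum_{j\ge1}v_j^{2-p}b_{0,j}^p<\infty .
\end{equation}

\begin{theorem}\label{thm:main}
Under these assumptions, $u(\ybs):=A(\ybs)^{-1}f$ exists for all
$\ybs\in\Ucal$, and $\wn{u}_p<\infty$. Let $s\ge2$ be such that
$N=|\Lambda|<\infty$, and let $\varepsilon$ satisfy
\begin{equation}\label{eq:eps}
2^{1/p-1}\sqrt5\,s^{1/2-1/p}\wn{u-u_\Lambda}_p\le\varepsilon .
\end{equation}
Draw $m\ge\max\{1,c_0s\log^2(s)\log(N)\}$ points independently from $\eta$.
With probability at least $1-2e^{-m/(576s)}$, the following holds for all
data $b^i\in\Xcal$ with $\|b^i-u(\ybs^{(i)})\|_\Xcal\le\varepsilon$. The
problem
\begin{equation}\label{eq:min}
\min_{z\in\Xcal\otimes P_\Lambda}\wn{z}_1\quad\text{subject to}\quad
\Big(\sum_{i=1}^m\|z(\ybs^{(i)})-b^i\|_\Xcal^2\Big)^{1/2}
\le2\sqrt m\,\varepsilon
\end{equation}
has a solution, and every solution $\wu$ satisfies
\begin{align*}
\sup_{\ybs\in\Ucal}\|u(\ybs)-\wu(\ybs)\|_\Xcal
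&\le5(s/2)^{1-1/p}\wn{u}_p+114\sqrt s\,\varepsilon,\\
\|u-\wu\|_{L^2}&\le2(s/2)^{1/2-1/p}\wn{u}_p+80\varepsilon .
\end{align*}
\end{theorem}

\begin{remark}[Comparison with {\cite[Theorem 5.1]{Bouchot}}]
\leavevmode
\begin{enumerate}
\item With a large enough constant, the sample size
$m\gtrsim s\log^3(s)\log(N)$ of \cite{Bouchot} meets our condition. It gives
probability at least $1-2N^{-\log^3(s)}$; the probability is left implicit
in the statement there. The discrete inf-sup condition assumed there serves
only to compute the $b^i$.

\item Condition \eqref{eq:eps} is the one used by the proof in
\cite{Bouchot}, through Theorem 5.2 of that paper. It holds in particular if
$2^{1/p-1}\sqrt5\,s^{1/2-1/p}\|u\|_{\Xcal,p}^{(\omega)}\le\varepsilon$. In
that case our two bounds are at most $117\sqrt s\,\varepsilon$ and
$82\varepsilon$, whatever $p$ is.

\item In the printed statement, this last condition lacks the superscript
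$(\omega)$. The weight has to be restored, since otherwise \eqref{eq:min}
may have no feasible point; see Appendix~\ref{app:example}. Even the
unweighted condition implies \eqref{eq:eps} for all large $s$, because
$\wn{u-u_\Lambda}_p\to0$ as $s\to\infty$.
\end{enumerate}
\end{remark}

\subsection{Summability of the coefficients}

The next result is due to Rauhut and Schwab \cite{RS}. We read it off the
Neumann series, using the factorization idea of Cohen, DeVore and Schwab
\cite{CDS}.

\begin{proposition}\label{prop:sum}
Under \eqref{eq:hyp}, every $A(\ybs)$ is invertible, and
$u=\sum_\nu u_\nu T_\nu$ on $\Ucal$ with $\wn{u}_p<\infty$.
\end{proposition}

\begin{proof}
For $\mu\in\Fcal$ put $n_\mu:=(\sum_j\mu_j)!/\prod_j\mu_j!$ and
$d_\mu:=\prod_j(1+\mu_j)$. Since $\sum_jb_{0,j}<1$, the Neumann series
inverts $A(\ybs)$ and can be multiplied out:
\[
u(\ybs)=\sum_{k\ge0}\Big(-\sum_jy_jA_0^{-1}A_j\Big)^kA_0^{-1}f
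=\sum_{\mu\in\Fcal}a_\mu\ybs^\mu,\qquad
\|a_\mu\|_\Xcal\le\|A_0^{-1}f\|_\Xcal\,n_\mu\prod_jb_{0,j}^{\mu_j}.
\]
Write $\ybs^\mu=\sum_{\nu\le\mu}c_{\mu\nu}T_\nu$, with the coordinatewise
order. This sum has $d_\mu$ terms. Each has
$|c_{\mu\nu}|\le\|\ybs^\mu\|_{L^2}\le1$ and
$\omega_\nu^{2-p}\le\omega_\mu^{2-p}\le d_\mu(v^\mu)^{2-p}$. With
$\beta_j:=v_j^{(2-p)/p}b_{0,j}$, it follows that
\begin{equation}\label{eq:double}
\sum_\mu\sum_{\nu\le\mu}\omega_\nu^{2-p}\|c_{\mu\nu}a_\mu\|_\Xcal^p
\le\|A_0^{-1}f\|_\Xcal^p\sum_\mu d_\mu^2(n_\mu\beta^\mu)^p .
\end{equation}
It suffices to show that this is finite. Indeed, as
$\omega_\nu^p\le\omega_\nu^{2-p}$ and $\ell^p\subset\ell^1$, the double
series $u=\sum_{\mu,\nu}c_{\mu\nu}a_\mu T_\nu$ then converges absolutely and
uniformly. We may regroup it with $u_\nu=\sum_{\mu\ge\nu}c_{\mu\nu}a_\mu$.
By subadditivity of $t\mapsto t^p$, the left side of \eqref{eq:double}
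bounds $\wn{u}_p^p$.

By \eqref{eq:hyp} there is a $\tau>0$ such that
$\alpha_j:=\beta_j+\tau\beta_j^p$ satisfies $\sum_j\alpha_j<1$. Let
$\theta_j:=(\beta_j/\alpha_j)^{p/(1-p)}$, with $\theta_j:=0$ if $\beta_j=0$.
Then $\theta_j<1$ and $\theta_j\le\tau^{-p/(1-p)}\beta_j^p$, so
$\sum_j\theta_j<\infty$ and $\theta_*:=\max_j\theta_j<1$. With
$\ell:=2/(1-p)$,
\[
d_\mu^2(n_\mu\beta^\mu)^p
=(n_\mu\alpha^\mu)^p(d_\mu^\ell\theta^\mu)^{1-p}
\le n_\mu\alpha^\mu+d_\mu^\ell\theta^\mu .
\]
Both terms are summable over $\mu$, since
\[
\sum_\mu n_\mu\alpha^\mu=\sum_{k\ge0}\Big(\sum_j\alpha_j\Big)^k,\qquad
\sum_\mu d_\mu^\ell\theta^\mu=\prod_j\sum_{k\ge0}(1+k)^\ell\theta_j^k
\le\prod_j(1+K\theta_j),
\]
where $K:=\sum_{k\ge1}(1+k)^\ell\theta_*^{k-1}<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The first assertion is Proposition~\ref{prop:sum}. Put $r:=u-u_\Lambda$ and
$\sigma:=(s/2)^{1-1/p}\wn{u}_p$.

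\subsubsection{Truncation}
We argue as in \cite{RW,Bouchot}. As $r$ has no coefficients in $\Lambda$,
Lemma~\ref{lem:stechkin} gives the first estimate below. The second holds
because $\omega_\nu^2>s/2$ outside $\Lambda$:
\begin{equation}\label{eq:tail}
\wn{r}_1\le(s/2)^{1-1/p}\wn{r}_p\le\sigma,\qquad
\|r\|_{L^2}^2\le\frac2s\sum_{\nu\notin\Lambda}\omega_\nu^2\|u_\nu\|_\Xcal^2
\le\frac2s\wn{r}_1^2 .
\end{equation}
Apply the second inequality of Lemma~\ref{lem:chernoff} with $x=m/s$ to
$\xi=\|r(\cdot)\|_\Xcal^2/\wn{r}_1^2$, taking $\xi=0$ if $r=0$. By
\eqref{eq:tail} and \eqref{eq:eps}, with probability at least $1-e^{-m/s}$,
\begin{equation}\label{eq:emptail}
\|r\|_m^2\le\frac5s\wn{r}_1^2\le\varepsilon^2 .
\end{equation}

\subsubsection{Error bounds}
If $N=1$, then $P_\Lambda$ consists of constants and \eqref{eq:lower} is
trivial. Otherwise Theorem~\ref{thm:lower} applies. So \eqref{eq:lower} and
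\eqref{eq:emptail} hold together with the stated probability, and we work on
this event.

By \eqref{eq:emptail}, $u_\Lambda$ is feasible for \eqref{eq:min}. The
feasible set is closed and convex in the Hilbert space $\Xcal^N$, on which
$\wn{\cdot}_1$ is an equivalent norm. Hence a minimizer exists. Let $\wu$ be
any minimizer and $h:=\wu-u_\Lambda$. Then
$\wn{u_\Lambda+h}_1\le\wn{u_\Lambda}_1$, and $\|h\|_m\le4\varepsilon$ because
both $\wu$ and $u_\Lambda$ are feasible. Lemma~\ref{lem:stechkin}, applied to
$w=u_\Lambda$, supplies the set $S$ required by
Proposition~\ref{prop:recovery}. Since $u-\wu=r-h$, that proposition and
\eqref{eq:tail} give
\[
\wn{u-\wu}_1\le5\sigma+80\sqrt{2s}\,\varepsilon,\qquad
\|u-\wu\|_{L^2}\le2\sqrt{2/s}\,\sigma+80\varepsilon .
\]
The theorem follows from \eqref{eq:norms} and $80\sqrt2<114$. \qed

\section{Final remarks}

The operator equation enters only through Proposition~\ref{prop:sum}. For
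$N\ge2$, the error bounds therefore hold for every system as in
Section~\ref{sec:model} and every $u$ with $\wn{u}_p<\infty$.

The price of treating the levels separately is the factor $96$ in
\eqref{eq:squared}. The argument as given does not produce a small
restricted isometry constant. This is harmless here, because the only
coefficient in \eqref{eq:lower} that must be small is that of $\wn{z}_1$.
We have not optimized the constants, and we do not claim that the factor
$\log^2(s)$ is sharp.

\appendix

\section{Proof of the Stechkin bound}
\label{app:stechkin}

We may assume $z\ne0$. Let $\lambda:=(s/2)^{-1/p}\wn{z}_p$ and
$S:=\{\nu:\|z_\nu\|_\Xcal>\lambda\omega_\nu\}$. Then
\[
\omega_\nu^2\le\lambda^{-p}\omega_\nu^{2-p}\|z_\nu\|_\Xcal^p
\quad(\nu\in S),\qquad
\omega_\nu\|z_\nu\|_\Xcal\le\lambda^{1-p}\omega_\nu^{2-p}\|z_\nu\|_\Xcal^p
\quad(\nu\notin S).
\]
Summing gives both estimates of Lemma~\ref{lem:stechkin}, and
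$\omega(S)\le s/2$ forces $S\subset\Lambda$. \qed

\section{The accuracy condition needs the weights}
\label{app:example}

This example is not used in the proof. It shows that the weighted norm in
\eqref{eq:eps} cannot be replaced by
$\|u\|_{\Xcal,p}=(\sum_\nu\|u_\nu\|_\Xcal^p)^{1/p}$.

Let $\Xcal=\Ycal=\Rbb^2$, $f=e_1$, $A_0=I$, $A_1=\beta e_2e_1^T$ with
$\beta=5\cdot10^{-8}$, and $A_j=0$ for $j\ge2$. Then
$u(\ybs)=e_1-\beta y_1e_2$. Take $p=1/4$, $v_2=2$, and $v_j=10$ for $j\ne2$.
Condition \eqref{eq:hyp} holds, as $v_1^7\beta=1/2$. For $s=399$, the space
$P_\Lambda$ consists of the polynomials of degree at most $3$ in $y_2$.
Moreover,
\[
2^{1/p-1}\sqrt5\,s^{1/2-1/p}<1.41\cdot10^{-8},\qquad
\|u\|_{\Xcal,p}=\big(1+(\beta/\sqrt2)^{1/4}\big)^4<1.06 .
\]
So $\varepsilon=0.3\beta$ satisfies the unweighted condition.

Take exact data $b^i=u(\ybs^{(i)})$. The five functions $\sqrt2\,y_1$ and
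$T_\nu$, $\nu\in\Lambda$, are orthonormal. By the law of large numbers, their
empirical Gram matrix tends almost surely to the identity as $m\to\infty$.
Once its least eigenvalue exceeds $0.72$, every
$z\in\Xcal\otimes P_\Lambda$ satisfies
$\|z-u\|_m^2>0.72\,\beta^2/2=(2\varepsilon)^2$. Thus, almost surely,
\eqref{eq:min} has no feasible point for all large $m$.

\end{document}
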